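\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\core}{\operatorname{cor}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\newcommand{\step}[1]{\par\smallskip\textit{Step #1.}}
\numberwithin{equation}{section}

\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Cor}[Thm]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Def}[Thm]{Definition.}
\newtheorem{Rem}[Thm]{Remark.}
\newtheorem{Ex}[Thm]{Example.}
\newenvironment{proof}{\noindent{\bf Proof.}}{\proofend}

\begin{document}

\begin{center}
{\bfseries\Large Axiomatic characterisation of $\psi$-estimators:\\[1mm]
redundancy of symmetry\\[1mm] and multidimensional parameters}
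\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 62A01, 62F10, 26E60, 06F05.}
\footnote{\textit{Key words and phrases\/}: generalized $\psi$-estimator, $Z$-estimator, internality, noncommutative semigroup, multidimensional parameter.}}

\begin{abstract}
Barczy and P\'ales characterised the generalized $\psi$-estimators of a real parameter, under a condition on their range, by symmetry, internality and asymptotic idempotency. We prove that internality and two-sided asymptotic idempotency alone characterise them. Symmetry is a consequence, no range condition is needed, and $\psi$ is given by an explicit formula. The proof rests on a separation theorem for semigroups that need not be commutative. We also characterise the $Z$-estimators of a real parameter with arbitrary range, and the continuous nondegenerate $Z$-estimators of a parameter in $\RR^d$.
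\end{abstract}

\section{Introduction}

Many estimators are computed from observations $x_1,\ldots,x_n$ by solving an equation of the form
\[
 \sum_{i=1}^n\psi(x_i,t)=0
\]
for the parameter $t$. They are known as $\psi$-estimators or $Z$-estimators, and their systematic study goes back to Huber \cite{Hub}. Barczy and P\'ales \cite{BPex} replaced the zero by a change of sign, and called the result a generalized $\psi$-estimator. In \cite{BP} they asked how one can tell from the behaviour of an estimator whether it arises in this way. Their answer, modelled on the work of P\'ales \cite{Pal82,Pal89} on means, is recalled in Theorem \ref{Thm_BP}.

That theorem has three axioms and a standing assumption on the range. Its proof gives no formula for $\psi$, and the multidimensional case is proposed for future research; see \cite[Remarks 2.7 and 2.8]{BP}. We deal with each of these points. Our main result is that the first axiom, symmetry, can be deduced from the other two once asymptotic idempotency is written in its two-sided form.

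The axioms of the Kolmogorov--Nagumo--de Finetti theorem on quasi-arithmetic means have been examined in a similar spirit. Marichal and Teheux \cite{MT} merged symmetry and associativity into one stronger associativity law, and Kiss and Shulman \cite{KS} removed continuity. Both results depend on associativity, which $\psi$-estimators usually lack.

We write $\NN$ and $\ZZ_+$ for the positive and the non-negative integers. For a nonempty set $X$, the elements of $X^+:=\bigcup_{n\in\NN}X^n$ are called samples. The concatenation of $u,v\in X^+$ is denoted by $uv$, and that of $n$ copies of $u$ by $u^n$. The restriction to $X^n$ of a map $M$ defined on $X^+$ is denoted by $M_n$. For a function $\psi$ on $X\times\Theta$ and $u=(x_1,\ldots,x_n)$, we put $\psi_u(t):=\sum_{i=1}^n\psi(x_i,t)$.

Until the end of Section \ref{Sect_Z}, $X$ is a nonempty set and $\Theta\subseteq\RR$ is a nonempty open interval. We use the following classes from \cite{BP}.

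\begin{Def}
A function $\psi:X\times\Theta\to\RR$ belongs to $\Psi[T](X,\Theta)$ if, for every $u\in X^+$, there is a point $\vartheta_\psi(u)\in\Theta$ such that
\[
 \psi_u(t)>0\quad\text{for } t<\vartheta_\psi(u),\qquad
 \psi_u(t)<0\quad\text{for } t>\vartheta_\psi(u).
\]
The map $\vartheta_\psi$ is the \emph{generalized $\psi$-estimator}. If $\psi$ is also continuous in its second variable, then $\vartheta_\psi(u)$ is the only zero of $\psi_u$, and we write $\psi\in\Psi[Z,C](X,\Theta)$.
\end{Def}

\begin{Def}
A map $M:X^+\to\Theta$ is called
\begin{enumerate}[(i)]
\item \emph{symmetric} if $M(u)$ is unchanged by every rearrangement of the entries of $u$;
\item \emph{cyclic} if $M(uv)=M(vu)$ for all $u,v\in X^+$;
\item \emph{internal} if $\min(M(u),M(v))\leq M(uv)\leq\max(M(u),M(v))$ for all $u,v\in X^+$, and \emph{strictly internal} if, moreover, neither bound is attained when $M(u)\ne M(v)$;
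\item \emph{two-sided asymptotically idempotent} if
\begin{equation}\label{AI}
 \lim_{n\to\infty}M(u^ny)=M(u)=\lim_{n\to\infty}M(yu^n),\qquad u\in X^+,\ y\in X.
\end{equation}
\end{enumerate}
\end{Def}

\begin{Thm}[Barczy and P\'ales {\cite[Theorems 2.6 and 3.1]{BP}}]\label{Thm_BP}
Suppose that $M:X^+\to\Theta$ satisfies
\begin{equation}\label{range}
 \inf M_1(X)=\inf\Theta,\qquad \sup M_1(X)=\sup\Theta.
\end{equation}
Then $M=\vartheta_\psi$ for some $\psi\in\Psi[T](X,\Theta)$ if and only if $M$ is symmetric, internal and
\begin{equation}\label{AIblock}
 \lim_{n\to\infty}M(x_1^n\cdots x_k^n\,y)=M(x_1\cdots x_k),\qquad k\in\NN,\ x_1,\ldots,x_k,y\in X.
\end{equation}
The same holds with $\Psi[Z,C](X,\Theta)$ and strict internality in place of $\Psi[T](X,\Theta)$ and internality.
\end{Thm}

For symmetric maps, \eqref{AI} and \eqref{AIblock} are the same condition. Symmetry is used at the very start of the proof in \cite{BP}. It turns samples into elements of an Abelian semigroup, where the separation theorem of P\'ales \cite[Theorem 1]{Pal89} applies. Sandwich theorems are known for weakly commutative and for amenable semigroups (Gajda and Kominek \cite{GK}), but the free semigroup $X^+$ is of neither kind when $X$ has more than one element.

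Section \ref{Sect_T} contains a separation theorem that does apply to $X^+$, and the main result, Theorem \ref{Thm_main}. The resulting formula for $\psi$ also settles its measurability. In Section \ref{Sect_Z} we treat $Z$-estimators. Symmetry is again redundant, but \eqref{range} cannot simply be deleted, and we find the exact condition that replaces it. Section \ref{Sect_d} characterises the nondegenerate $Z$-estimators of a parameter in $\RR^d$, and shows that symmetry is not redundant there when $d\geq2$.

\section{Characterisation theorem for generalized $\psi$-estimators without symmetry}\label{Sect_T}

We begin with the separation theorem. Semigroups are written multiplicatively, and a factor with exponent $0$ is omitted. The following notion is the one used in \cite{BP,Pal89} for Abelian semigroups.

\begin{Def}
The \emph{core} of a subsemigroup $A$ of a semigroup $S$ is
\[
 \core(A):=\{a\in A:\text{for every $s\in S$ there is $n\in\NN$ with $a^ns\in A$}\}.
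\]
\end{Def}

\begin{Thm}\label{Thm_sep}
Let a semigroup $S$ be the disjoint union of subsemigroups $A$ and $B$ such that
\begin{equation}\label{cyc}
 rs\in B\iff sr\in B,\qquad r,s\in S.
\end{equation}
Let $a\in\core(A)$ and $b\in\core(B)$. Then there is exactly one homomorphism $F:S\to(\RR,+)$ with
\[
 F\leq0\ \text{ on }A,\qquad F\geq0\ \text{ on }B,\qquad F(a)=-1.
\]
It satisfies $F(b)>0$ and $F(s)=P(s)-P(b)Q(s)$, $s\in S$, where
\[
 P(s):=\lim_{n\to\infty}\frac{\min\{m\in\ZZ_+:s^na^m\in A\}}{n},\qquad
 Q(s):=\lim_{n\to\infty}\frac{\min\{m\in\ZZ_+:s^nb^m\in B\}}{n}.
\]
\end{Thm}

Unlike the theorem of P\'ales, this one requires $A\cup B=S$. The key observation is that such a partition induces a total preorder on $S$. Measuring elements by powers of a fixed one, and the inequalities \eqref{Holder}, come from the classical proof of H\"older's theorem on Archimedean ordered groups; see Fuchs \cite{Fuc}.

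\medskip
\begin{proof}
By \eqref{cyc}, a cyclic shift of the factors of a product does not affect whether it lies in $A$ or in $B$.

\step{1} Put $N(s):=\min\{m\in\ZZ_+:sa^m\in A\}$, which is finite because $a\in\core(A)$. Then $sa^m\in A$ for $m\geq N(s)$, and $sa^m\in B$ for $0\leq m<N(s)$. The product $rsa^{k+\ell}$ is a cyclic shift of $(a^kr)(sa^\ell)$. Taking $(k,\ell)=(N(r),N(s))$ and $(k,\ell)=(N(r)-1,N(s)-1)$, respectively, we obtain
\begin{align}
 N(rs)&\leq N(r)+N(s), && r,s\in S,\label{sub}\\
 N(rs)&\geq N(r)+N(s)-1, && r,s\in B.\label{super}
\end{align}
By \eqref{sub} and Fekete's lemma, $P(s)=\lim_n N(s^n)/n$ exists in $[0,\infty)$. The two inequalities give
\begin{equation}\label{PN}
 N(s)-1\leq P(s)\leq N(s),\qquad s\in B.
\end{equation}
From $(rs)^{n+1}=r(sr)^ns$ and \eqref{sub} we get $P(rs)\leq P(sr)$. Hence $P(rs)=P(sr)$ for all $r,s\in S$.

\step{2} Let $S^1$ be $S$ with an identity adjoined. For $r,s\in S$, write $r\preceq s$ if $rz\in B$ implies $sz\in B$ for every $z\in S^1$. This relation is reflexive and transitive. If $r\preceq s$, then $N(r)\leq N(s)$ and $rq\preceq sq$ for all $q\in S$, and \eqref{cyc} gives $qr\preceq qs$ as well.

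Any two elements $r,s$ are comparable. Otherwise there would be $z,w\in S^1$ with $rz,sw\in B$ and $sz,rw\in A$. Then $(rz)(sw)$ would lie in $B$, while its cyclic shift $(zs)(wr)$ would lie in $A$.

\step{3} We show that $P(rs)=P(r)+P(s)$ for $r,s\in B$. By Step 2 and the equality $P(rs)=P(sr)$, we may suppose that $rs\preceq sr$. Then
\begin{equation}\label{Holder}
 r^ns^n\preceq(rs)^n\preceq s^nr^n,\qquad n\in\NN,
\end{equation}
because each product arises from the preceding one by repeatedly replacing a factor $rs$ by $sr$. By \eqref{sub} and \eqref{super},
\[
 N(r^n)+N(s^n)-1\leq N((rs)^n)\leq N(r^n)+N(s^n).
\]
Dividing by $n$ and letting $n\to\infty$ proves the claim.

\step{4} For $s\in S$ we have $b^ks\in B$ for all large $k$. By Step 3, the number
\[
 F(s):=P(b^ks)-kP(b)
\]
is the same for all such $k$, and $F=P\geq0$ on $B$. For $r,s\in S$ and large $k$,
\[
 P(b^{2k}rs)=P\big((b^kr)(sb^k)\big)=P(b^kr)+P(b^ks),
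\]
so $F$ is a homomorphism.

Given $m\in\NN$, choose $k\in\NN$ with $b^ka^m\in B$. Then $N(b^ka^m)=N(b^k)-m$. Applying \eqref{PN} to $b^k$ and $b^ka^m$, we get $|mF(a)+m|\leq1$. As $m$ is arbitrary, $F(a)=-1$. Moreover, $kF(b)-m=F(b^ka^m)\geq0$, so $F(b)>0$.

\step{5} Let $s\in A$ and $k_n:=\min\{m\in\ZZ_+:s^nb^m\in B\}$. Then $k_n\geq1$ and $N(s^nb^{k_n-1})=0$. By \eqref{PN} and \eqref{sub},
\[
 0\leq nF(s)+k_nF(b)\leq N(s^nb^{k_n})\leq N(b).
\]
Thus $Q(s)=\lim_n k_n/n$ exists and $F(s)=-P(b)Q(s)\leq0$. Since $P=0$ on $A$ and $Q=0$ on $B$, the formula for $F$ holds on all of $S$.

Finally, let $G$ be any homomorphism with the three required properties. For $s\in B$, evaluating $G$ at $s^na^m$ with $m=N(s^n)-1$ and $m=N(s^n)$ gives $N(s^n)-1\leq nG(s)\leq N(s^n)$. Hence $G=P$ on $B$, and $G=F$ by the definition of $F$.
\end{proof}

\medskip
We can now state the main result.

\begin{Thm}\label{Thm_main}
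For every map $M:X^+\to\Theta$, the following assertions are equivalent:
\begin{enumerate}[(i)]
\item $M=\vartheta_\psi$ for some $\psi\in\Psi[T](X,\Theta)$.
\item $M$ is internal and two-sided asymptotically idempotent.
\item $M$ is internal and cyclic, and for all $u\in X^+$ and $y\in X$ there are rearrangements $w_n$ of $u^ny$, $n\in\NN$, such that $M(w_n)\to M(u)$.
\end{enumerate}
In particular, each of (ii) and (iii) implies that $M$ is symmetric.

When these assertions hold, a function $\psi$ as in (i) is obtained as follows. Put $\alpha:=\inf M_1(X)$ and $\beta:=\sup M_1(X)$. For $t\in\Theta\setminus(\alpha,\beta)$, let $\psi(x,t):=M(x)-t$. For $t\in(\alpha,\beta)$, take any $a,b\in X$ with $M(a)<t<M(b)$, and let
\begin{equation}\label{formula}
 \psi(x,t):=P_t(x)-P_t(b)Q_t(x),
\end{equation}
where
\begin{align*}
 P_t(x)&:=\lim_{n\to\infty}\frac1n\min\{m\in\ZZ_+:M(x^na^m)\leq t\},\\
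 Q_t(x)&:=\lim_{n\to\infty}\frac1n\min\{m\in\ZZ_+:M(x^nb^m)>t\}.
\end{align*}
\end{Thm}

\begin{Rem}
(1). Assertion (ii) makes sense for data recorded in time. The estimate from two consecutive periods should lie between the two separate estimates, and one observation at either end of a long periodic record should be negligible. The theorem says that such an estimator cannot use the order of the data at all.

(2). Condition \eqref{AIblock} is the last condition in (iii) for one particular choice of $w_n$. Hence the first part of Theorem \ref{Thm_BP} remains true without \eqref{range}, and with invariance under the $n$ cyclic shifts in place of all $n!$ permutations.

(3). Formula \eqref{formula} involves only samples with at most two distinct entries. That such samples determine a generalized $\psi$-estimator was shown, under further assumptions, in \cite{BPcomp}.
\proofend
\end{Rem}

\noindent{\bf Proof of Theorem \ref{Thm_main}.}
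(i)$\Rightarrow$(ii). This is known from \cite{BPbasic}, and we include the short argument. If $t\in\Theta$ and $t<\min(M(u),M(v))$, then $\psi_{uv}(t)>0$, so $M(uv)\geq t$. This gives the lower bound in internality, and the upper bound is similar. If $t,t'\in\Theta$ and $t<M(u)<t'$, then $n\psi_u+\psi_y$ is positive at $t$ and negative at $t'$ for large $n$. Hence $t\leq M(u^ny)=M(yu^n)\leq t'$ for large $n$.

(ii)$\Rightarrow$(iii). For $x\in X$ and $v\in X^+$ we have $(xv)^nx=x(vx)^n$. Applying $M$ and letting $n\to\infty$ gives $M(xv)=M(vx)$. By iteration, $M$ is cyclic. We may take $w_n:=u^ny$.

(iii)$\Rightarrow$(i). We must prove that the function $\psi$ in the statement is well defined, and that $\psi_u(t)$ has the sign of $M(u)-t$ whenever $M(u)\neq t$.

By internality, $M(u)$ lies between the least and the greatest value of $M_1$ at the entries of $u$. If $t\leq\alpha$ and $M(u)\neq t$, then $M(u)>t$, all terms of $\psi_u(t)$ are non-negative, and one of them is positive. The case $t\geq\beta$ is analogous.

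Now let $a,b\in X$ and $M(a)<t<M(b)$. The sets
\[
 A_t:=\{u\in X^+:M(u)\leq t\},\qquad B_t:=\{u\in X^+:M(u)>t\}
\]
are complementary subsemigroups of $X^+$ that satisfy \eqref{cyc}. For $y\in X$, every rearrangement of $a^ny$ is a cyclic shift of it. Hence $M(a^ny)\to M(a)$, and $a^ny\in A_t$ for some $n$. Further, if $a^kr$ and $a^\ell s$ lie in $A_t$, then so do $(a^kr)(sa^\ell)$ and $a^{k+\ell}rs$. Induction on the sample size shows that $a\in\core(A_t)$. In the same way, $b\in\core(B_t)$.

Let $F_t$ be the homomorphism given by Theorem \ref{Thm_sep}. Its restriction to $X$ is the right-hand side of \eqref{formula}, so $\psi_u(t)=F_t(u)$ for all $u$. If $M(u)>t$, then for some $n$ a rearrangement of $u^na$ lies in $B_t$. Thus $nF_t(u)-1\geq0$, and $F_t(u)>0$. If $M(u)<t$, then for some $n$ a rearrangement of $u^nb$ lies in $A_t$. Thus $nF_t(u)+F_t(b)\leq0$, and $F_t(u)<0$.
\proofend

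\medskip
In \cite[Theorem 3.3]{BPmeas}, the measurability of $\vartheta_\psi$ is related to that of a given $\psi$. The hypotheses there include a measurable diagonal and the identity $\psi_u(\vartheta_\psi(u))=0$. Formula \eqref{formula} yields a jointly measurable $\psi$ with no such hypotheses.

\begin{Cor}
Let $(X,\cX)$ be a measurable space, and let $M:X^+\to\Theta$ be internal and two-sided asymptotically idempotent. Then all the maps $M_n$ are measurable with respect to the product sigma-algebras if and only if $M=\vartheta_\psi$ for some $\cX\otimes\mathcal B(\Theta)$-measurable $\psi\in\Psi[T](X,\Theta)$.
\end{Cor}

\begin{proof}
Suppose that each $M_n$ is measurable. Choose $a_j,b_j\in X$ with $M(a_j)\to\alpha$ and $M(b_j)\to\beta$. For $t\in(\alpha,\beta)$, use in \eqref{formula} the first pair with $M(a_j)<t<M(b_j)$. The points $t$ belonging to a given $j$ form a Borel set. Over this set, $\psi$ is obtained by countably many operations from the measurable sets $\{(x,t):M(x^na_j^m)\leq t\}$ and $\{(x,t):M(x^nb_j^m)>t\}$. Over $\Theta\setminus(\alpha,\beta)$ its measurability is clear.

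For the converse, note that $\vartheta_\psi(u)>t$ if and only if $\psi_u(q)>0$ for some rational $q\in\Theta$ with $q>t$.
\end{proof}

\medskip
The following example illustrates the formula and shows that no part of (ii) can be omitted.

\begin{Ex}
Let $X=\Theta=\RR$.

(1). For the sample mean, $P_t(x)=\max(x-t,0)/(t-a)$ and $Q_t(x)=\max(t-x,0)/(b-t)$. Thus \eqref{formula} gives $\psi(x,t)=(x-t)/(t-a)$.

(2). The discounted mean $M(x_1,\ldots,x_n):=\sum_i2^{-i}x_i\big/\sum_i2^{-i}$ is strictly internal and satisfies the first equality in \eqref{AI}, but it is not symmetric. Together with its mirror image, it shows that both equalities are needed.

(3). The map $M(x_1,\ldots,x_n):=\frac1n\sum_i x_i^2x_{i+1}$, where $x_{n+1}:=x_1$, satisfies \eqref{AI}, but $M(0,1,2)\neq M(0,2,1)$. So symmetry does not follow from \eqref{AI} alone.

(4). The map $M(x_1,\ldots,x_n):=x_1$ is internal and satisfies \eqref{AIblock}. So cyclicity cannot be omitted from (iii).
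\proofend
\end{Ex}

\section{Characterisation theorem for $Z$-estimators with arbitrary range}\label{Sect_Z}

Let $M$ be a nonconstant map satisfying the assertions of Theorem \ref{Thm_main}, and keep the notation of its proof. Fix $a_0,b_0\in X$ with $M(a_0)<M(b_0)$. By the uniqueness in Theorem \ref{Thm_sep}, another choice of $a$ and $b$ only multiplies $F_t$ by a positive number. Therefore
\[
 \psi^0(x,t):=\frac{F_t(x)}{|F_t(a_0)|+|F_t(b_0)|},\qquad x\in X,\ t\in(\alpha,\beta),
\]
does not depend on that choice, and it is computed from $M$ by \eqref{formula}. The denominator is positive, since $t$ cannot equal both $M(a_0)$ and $M(b_0)$.

\begin{Def}
We call $M$ \emph{regular at the boundary} if, for all $\tau\in\{\alpha,\beta\}\cap\Theta$ and $x\in X$, the function $\psi^0(x,\cdot)$ has a finite limit at $\tau$, and this limit is nonzero when $M(x)\ne\tau$. Constant maps are regarded as regular.
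\end{Def}

Under \eqref{range} this requirement is void.

\begin{Thm}\label{Thm_Z}
For every map $M:X^+\to\Theta$, the following assertions are equivalent:
\begin{enumerate}[(i)]
\item $M=\vartheta_\psi$ for some $\psi\in\Psi[Z,C](X,\Theta)$.
\item $M$ is strictly internal, two-sided asymptotically idempotent and regular at the boundary.
\end{enumerate}
\end{Thm}

\begin{proof}
A constant map satisfies (ii), and it satisfies (i) with $\psi(x,t):=M(x)-t$. So let $M$ be nonconstant.

(i)$\Rightarrow$(ii). Theorem \ref{Thm_main} gives internality and \eqref{AI}. If $M(u)<M(v)$, then $\psi_{uv}=\psi_{vu}$ is positive at $M(u)$ and negative at $M(v)$. Its zero lies strictly between these points, so $M$ is strictly internal. For $t\in(\alpha,\beta)$, the homomorphism $u\mapsto\psi_u(t)$ is non-positive on $A_t$, positive on $B_t$ and negative at $a$. Hence it is a positive multiple of $F_t$, and
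\[
 \psi^0(x,t)=\frac{\psi(x,t)}{|\psi(a_0,t)|+|\psi(b_0,t)|}.
\]
The right-hand side is continuous on all of $\Theta$ and vanishes only at $t=M(x)$. This proves regularity.

(ii)$\Rightarrow$(i). We show that $\psi^0$ is continuous in $t$, and then extend it.

\step{1} Let $M(a)<t<M(b)$ and $M(u)=t$. Strict internality gives $M(u^na)<t<M(u^nb)$. Hence $nF_t(u)-1<0<nF_t(u)+F_t(b)$ for all $n$, and $F_t(u)=0$. Thus $F_t(u)$ has the same sign as $M(u)-t$ for every $u\in X^+$, including the case of zero.

\step{2} Let $t_0\in(\alpha,\beta)$. Choose $a,b\in X$ with $t_0\in J:=(M(a),M(b))$, and use this pair for all $t\in J$. By Step 1, for $n\in\NN$ and $m\in\ZZ_+$, the number $F_t(u)-m/n$ has the sign of $M(u^na^m)-t$. So the sets $\{t\in J:F_t(u)>m/n\}$ and $\{t\in J:F_t(u)<m/n\}$ are open. Therefore $t\mapsto F_t(u)$ is continuous at $t_0$ whenever $F_{t_0}(u)>0$. For $x\in X$, choose $k$ with $F_{t_0}(b^kx)>0$. Then $F_t(x)=F_t(b^kx)-kF_t(b)$ is continuous at $t_0$ too. Consequently, $\psi^0(x,\cdot)$ is continuous on $(\alpha,\beta)$.

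\step{3} Put $\psi:=\psi^0$ on $X\times(\alpha,\beta)$. Suppose that $\alpha\in\Theta$, and let $\ell(x)$ be the limit of $\psi^0(x,\cdot)$ at $\alpha$. If $M(x)>\alpha$, then $\ell(x)>0$ by regularity. If $M(x)=\alpha$, then $\ell(x)\leq0$. In that case $M(x^nb_0)>\alpha$ gives $n\ell(x)+\ell(b_0)\geq0$ for all $n$, so $\ell(x)=0$. Define
\[
 \psi(x,t):=\ell(x)+\alpha-t,\qquad t\in\Theta,\ t\leq\alpha.
\]
This extension is continuous, and $\psi_u(t)>0$ for $t<\alpha$. If $M(u)>\alpha$, then some entry $x$ of $u$ has $M(x)>\alpha$, so $\psi_u(\alpha)>0$. If $\beta\in\Theta$, we extend $\psi$ to $t\geq\beta$ in the analogous way. Then $\psi\in\Psi[Z,C](X,\Theta)$ and $\vartheta_\psi=M$.
\end{proof}

\begin{Ex}
Let $X:=(0,\infty)$ and $\Theta:=\RR$. Let $M(x_1,\ldots,x_n)$ be the unique $t>0$ with $\sum_i(e^{x_i/t}-e)=0$. Theorem \ref{Thm_Z}, applied on the interval $(0,\infty)$, shows that $M$ is strictly internal and satisfies \eqref{AI}. With $a_0:=1$ and $b_0:=2$, however, $\psi^0(3,t)\to\infty$ as $t\downarrow0$. So regularity at the boundary does not follow from the other two conditions.
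\proofend
\end{Ex}

\section{Characterisation theorem for multidimensional $Z$-estimators}\label{Sect_d}

In this section, $X$ is a nonempty topological space, $X^k$ has the product topology, and $\Theta$ is a nonempty open convex subset of $\RR^d$.

The literal analogue of strict internality would place $M(uv)$ in the relative interior of the segment joining $M(u)$ and $M(v)$. This is too restrictive. For symmetric maps whose range is not contained in a line, it leads only to weighted arithmetic means; see Billot et al.\ \cite{BGSS} and Hamze Bajgiran and Owhadi \cite{HO}. We therefore keep only the part of strict internality that does not mention the order of $\RR$.

\begin{Def}\label{Def_nd}
A continuous map $\psi:X\times\Theta\to\RR^d$ is a \emph{nondegenerate $Z$-function} if
\begin{enumerate}[(i)]
\item for every $u\in X^+$, the map $\psi_u$ has exactly one zero $\vartheta_\psi(u)$ in $\Theta$;
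\item for every $t_0\in\Theta$, there are $k\in\NN$, a continuous map $\gamma:\RR^d\to X^k$ and an open neighbourhood $W\subseteq\Theta$ of $t_0$ such that $\vartheta_\psi(\gamma(0))=t_0$ and $p\mapsto\psi_{\gamma(p)}(t)$ is injective for each $t\in W$.
\end{enumerate}
\end{Def}

\begin{Thm}\label{Thm_d}
For every map $M:X^+\to\Theta$, the following assertions are equivalent:
\begin{enumerate}[(i)]
\item $M=\vartheta_\psi$ for some nondegenerate $Z$-function $\psi$.
\item $M$ has the following four properties.
\begin{itemize}
\item[(a)] Symmetry: $M(u)$ is unchanged by rearrangements of $u$.
\item[(b)] Pooling property: for $u,v\in X^+$, we have $M(uv)=M(u)$ if and only if $M(v)=M(u)$.
\item[(c)] Stable asymptotic idempotency: for $k\in\NN$, $u\in X^k$ and $y\in X$, we have $M(v^ny)\to M(u)$ as $n\to\infty$ and $v\to u$ in $X^k$ jointly.
\item[(d)] Sensitivity: for every $t_0\in\Theta$, there are $k\in\NN$, a continuous map $\gamma:\RR^d\to X^k$ and an open neighbourhood $W\subseteq\Theta$ of $t_0$ such that $M(\gamma(0))=t_0$ and
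\[
 M(\gamma(p)v)=M(\gamma(q)v)\in W\ \Longrightarrow\ p=q,\qquad p,q\in\RR^d,\ v\in X^+.
\]
\end{itemize}
\end{enumerate}
The function $\psi$ in (i) is unique up to multiplication by an invertible $d\times d$ matrix that depends continuously on $t$.
\end{Thm}

\begin{Rem}
(1). Property (b) says that new data leave an estimate unchanged exactly when they yield the same estimate on their own. Its ``if'' part is the consistency axiom of Young \cite{You} for single-valued rules. Property (d) corresponds to strict monotonicity in the Kolmogorov--Nagumo--de Finetti theorem. The uniqueness statement is a finite-sample counterpart of Osband's principle for identification functions \cite{DFZ}.

(2). Let $X=\Theta=\RR^d$ and $\psi(x,t):=\nabla\varrho(x-t)$, where $\varrho$ is continuously differentiable, strictly convex and minimal at $0$. Then $\psi$ is a nondegenerate $Z$-function, with $\gamma(p):=t_0+p$. More generally, let $X$ be open in $\RR^m$ and let the derivative $\partial_x\psi$ be continuous. Then part (ii) of Definition \ref{Def_nd} holds at $t_0$ if some sample $u=(x_1,\ldots,x_k)$ with $\vartheta_\psi(u)=t_0$ gives a matrix $(\partial_x\psi(x_1,t_0),\ldots,\partial_x\psi(x_k,t_0))$ of rank $d$. Indeed, by the inverse function theorem, $\gamma$ may parametrise a small ball in a suitable $d$-dimensional affine subspace through $u$.

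(3). Property (d) cannot hold if $X$ is discrete. Thus Theorem \ref{Thm_d} does not cover discrete sample spaces, and its case $d=1$ does not contain Theorem \ref{Thm_Z}.
\proofend
\end{Rem}

The proof uses three classical tools.
\begin{itemize}
\item[(F1)] A continuous injection of an open subset of $\RR^m$ into $\RR^m$ is an open map. For a continuous map $f$ from a closed ball $D\subseteq\RR^d$ to $\RR^d$ with no zero on $\partial D$, let $\deg(f,D)$ be its Brouwer degree at $0$. The degree is unchanged by homotopies without zeros on $\partial D$, in particular by uniformly small perturbations, and by passing to a smaller ball whose interior contains all the zeros. If the degree is nonzero, then $f$ has a zero. If $f$ is injective and vanishes at an interior point, then the degree is $\pm1$. See Lloyd \cite{Llo}.
\item[(F2)] A connected Abelian Hausdorff topological group that is locally homeomorphic to $\RR^d$ is topologically isomorphic to $\RR^j\times(\RR/\ZZ)^{d-j}$ for some $j$. See Pontryagin \cite{Pon}.
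\item[(F3)] Every real vector bundle of finite rank over a contractible paracompact space is trivial. See Husemoller \cite{Hus}.
\end{itemize}
We write $D_\varepsilon$ for the closed ball of radius $\varepsilon$ about $0$ in $\RR^d$.

\medskip
\noindent{\bf Proof of Theorem \ref{Thm_d}.}
(i)$\Rightarrow$(ii). Property (a) is clear, and (b) follows from $\psi_{uv}(M(u))=\psi_v(M(u))$. Take $\gamma$ and $W$ from Definition \ref{Def_nd}. If $M(\gamma(p)v)=M(\gamma(q)v)=t\in W$, then $\psi_{\gamma(p)}(t)=-\psi_v(t)=\psi_{\gamma(q)}(t)$, so $p=q$. This proves (d).

To prove (c), let $t_0:=M(u)$, and let $D\subseteq\Theta$ be a closed ball centred at $t_0$. It is enough to show that $\deg(\psi_u,D)\neq0$. Indeed, for $v$ near $u$ and large $n$, the map $\psi_v+\psi_y/n$ is uniformly close to $\psi_u$ on $D$. It then has a zero in $D$, which means that $M(v^ny)\in D$.

Let $\gamma$ and $W$ belong to $t_0$, and put $\Phi(p,t):=m\psi_u(t)+\psi_{\gamma(p)}(t)$. Here $m\in\NN$ is so large that $\deg(\Phi(0,\cdot),D)=\deg(\psi_u,D)$. The map $(p,t)\mapsto(\Phi(p,t),t)$ is continuous and injective on $\RR^d\times W$, and it fixes $(0,t_0)$. By (F1), it has a continuous inverse near this point. Hence there are a closed ball $D'\subseteq D\cap W$ centred at $t_0$ and a continuous map $g:D'\to\RR^d$ with $g(t_0)=0$ and $\Phi(g(s),s)=0$ for $s\in D'$.

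Since $\Phi(p,\cdot)=\psi_{u^m\gamma(p)}$ has only one zero, $\Phi(g(s),t)=0$ holds only for $t=s$. In particular, $g$ is injective. It also follows that the homotopy
\[
 H_\lambda(h):=\Phi\big(g(t_0-(1-\lambda)h),\,t_0+\lambda h\big),\qquad h\in D'-t_0,\ \lambda\in[0,1],
\]
vanishes exactly at $h=0$. The map $H_0$ is injective, and $H_1(h)=\Phi(0,t_0+h)$. Therefore $\deg(\Phi(0,\cdot),D)=\deg(\Phi(0,\cdot),D')=\pm1$.

\smallskip
(ii)$\Rightarrow$(i). We attach a group to each level set of $M$, identify it with $\RR^d$, and show that the identifications can be chosen continuously. Whenever a point $t_0\in\Theta$ is fixed, $\gamma$ and $W$ are those given by (d).

\step{1} By (b), $M(u^n)=M(u)$ for all $u$ and $n$. Each $M_k$ is continuous. Indeed, let $D$ be a closed ball about $M(u)$. By (c), $M(v^ny)\in D$ for all $v$ near $u$ and all large $n$. Letting $n\to\infty$ gives $M(v)\in D$.

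Fix $t_0\in\Theta$. If $M(\gamma(p))=M(\gamma(q))\in W$, then (b) and (d), with $v:=\gamma(p)$, give $p=q$. So $M\circ\gamma-t_0$ is injective on some $D_\varepsilon$ and has degree $\pm1$ there. By (c) and compactness, $M(\gamma(p)^ny)\to M(\gamma(p))$ uniformly in $p\in D_\varepsilon$. Hence, by (F1),
\begin{equation}\label{solve}
 \text{for every $y\in X$ there are $n\in\NN$ and $p\in\RR^d$ with } M(\gamma(p)^ny)=t_0.
\end{equation}

\step{2} Let $\ZZ^{(X)}$ be the free Abelian group on $X$, and let $[u]\in\ZZ^{(X)}$ be the sum of the entries of $u$. For $t\in\Theta$, the set $L_t:=M^{-1}(\{t\})$ is nonempty by (d) and closed under concatenation by (b). Thus $\{[w]-[w']:w,w'\in L_t\}$ is a subgroup of $\ZZ^{(X)}$. Let $G_t$ be the quotient group, and let $\varphi_t(u)\in G_t$ be the class of $[u]$. Then $\varphi_t(uv)=\varphi_t(u)+\varphi_t(v)$, and
\begin{equation}\label{kernel}
 \varphi_t(u)=0\iff M(u)=t.
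\end{equation}
Indeed, if $[u]=[w]-[w']$ with $w,w'\in L_t$, then (a) gives $M(w'u)=t=M(w')$, and (b) gives $M(u)=t$. The converse follows from $[u]=[u^2]-[u]$.

By \eqref{solve}, the semigroup $\varphi_t(X^+)$ contains $-\varphi_t(y)$ for every $y\in X$. Hence $\varphi_t(X^+)=G_t$. Together with \eqref{kernel} and $M(u^n)=M(u)$, this shows that $G_t$ is torsion-free.

Fix $t_0$ again, and put $c_t(p):=\varphi_t(\gamma(p))$. For $t\in W$, the map $c_t:\RR^d\to G_t$ is injective. To see this, let $c_t(p)=c_t(q)$ and choose $v$ with $\varphi_t(v)=-c_t(p)$. Then $M(\gamma(p)v)=M(\gamma(q)v)=t$, and (d) applies.

\step{3} Let $u\in X^n$ with $M(u)=t_0$, and let $\varepsilon>0$. We claim that
\begin{equation}\label{local}
 -\varphi_t(v)\in c_t(D_\varepsilon)\quad\text{for all $(v,t)$ near $(u,t_0)$ in $X^n\times\Theta$.}
\end{equation}
The map $p\mapsto M(\gamma(p)u)-t_0$ is continuous and vanishes at $0$. By (d), it is injective on $D_\varepsilon$ once $\varepsilon$ is small enough, which we may assume. For $(v,t)$ near $(u,t_0)$, the map $p\mapsto M(\gamma(p)v)-t$ is uniformly close to it on $D_\varepsilon$, and so has a zero there by (F1). Now \eqref{kernel} gives \eqref{local}.

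\step{4} We identify $G_{t_0}$. Put $U_\varepsilon:=c_{t_0}(D_\varepsilon)$. Apply \eqref{local} with $t=t_0$ to $u=\gamma(0)$ and to $u=\gamma(0)^2$. For every $\varepsilon>0$ this gives a $\delta>0$ with $-U_\delta\subseteq U_\varepsilon$ and $-(U_\delta+U_\delta)\subseteq U_\varepsilon$. Hence the sets $U_\varepsilon$ form a neighbourhood base at $0$ for a group topology on $G_{t_0}$. It is Hausdorff, because $c_{t_0}$ is injective and $c_{t_0}(0)=0$.

The map $\varphi_{t_0}$ is continuous on $X$. Indeed, given $x_0\in X$, choose $w$ with $M(x_0w)=t_0$. By \eqref{local}, $\varphi_{t_0}(x)-\varphi_{t_0}(x_0)=\varphi_{t_0}(xw)\to0$ as $x\to x_0$. Consequently, $c_{t_0}$ is continuous, and it maps the compact set $D_1$ homeomorphically onto the neighbourhood $U_1$ of $0$. So $G_{t_0}$ is locally homeomorphic to $\RR^d$.

By \eqref{solve}, $G_{t_0}$ is generated by the connected set $c_{t_0}(\RR^d)$, which contains $0$. Hence $G_{t_0}$ is connected. As it is torsion-free, (F2) shows that it is topologically isomorphic to $\RR^d$.

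The point $t_0$ was arbitrary. From now on, we regard every $G_t$ as a $d$-dimensional real vector space in which $\varphi_t$ is continuous on each $X^n$.

\step{5} We compare $G_t$ with $G_{t_0}$ for $t$ near a fixed $t_0$. For $t\in W$, the map $c_t$ is continuous and injective. By (F1), the compact set $c_t(D_1)$ has interior points. Therefore the convex hull $K_t$ of $c_t(D_1)\cup(-c_t(D_1))$ is the closed unit ball of a norm $\|\cdot\|_t$ on $G_t$.

\step{5/(a)} If $u,w\in X^+$ and $\varphi_{t_0}(u)=\varphi_{t_0}(w)$, then
\begin{equation}\label{close}
 \|\varphi_t(v)-\varphi_t(w)\|_t\to0\qquad\text{as }(v,t)\to(u,t_0).
\end{equation}
Choose $z\in X^+$ with $\varphi_{t_0}(z)=-\varphi_{t_0}(u)$, and let $m\in\NN$. Apply \eqref{local} with $\varepsilon=1$ to the samples $(uz)^m$ and $(wz)^m$. For $(v,t)$ near $(u,t_0)$, it gives $\|\varphi_t(vz)\|_t\leq1/m$ and $\|\varphi_t(wz)\|_t\leq1/m$. This proves \eqref{close}.

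\step{5/(b)} Since $U_1$ is a neighbourhood of $0$, there is a basis $e_1,\ldots,e_d$ of $G_{t_0}$ such that
\[
 \Pi:=\Big\{\sum_{j}\lambda_je_j:0\leq\lambda_j\leq1\Big\}\subseteq U_1.
\]
Write $e_j=c_{t_0}(p_j)$ with $p_j\in D_1$. Let $T_t:G_{t_0}\to G_t$ be the linear map with $T_te_j=c_t(p_j)$. As $\|T_te_j\|_t\leq1$, the operator norms of the maps $T_t$, $t\in W$, are bounded. We claim that, for every $u\in X^+$,
\begin{equation}\label{approx}
 \|\varphi_t(v)-T_t\varphi_{t_0}(u)\|_t\to0\qquad\text{as }(v,t)\to(u,t_0).
\end{equation}
Given $m\in\NN$, write
\[
 m\varphi_{t_0}(u)=\sum_jn_jc_{t_0}(p_j)+c_{t_0}(p)
\]
with $n_j\in\ZZ$, $p\in D_1$ and $c_{t_0}(p)\in\Pi$. After the terms with $n_j<0$ are moved to the left, this says that two samples have the same image under $\varphi_{t_0}$. Hence, by \eqref{close}, the norm of
\[
 m\varphi_t(v)-\sum_jn_jc_t(p_j)-c_t(p)
 =m\big(\varphi_t(v)-T_t\varphi_{t_0}(u)\big)+T_tc_{t_0}(p)-c_t(p)
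\]
tends to $0$. Here $\|T_tc_{t_0}(p)\|_t\leq d$ and $\|c_t(p)\|_t\leq1$. So the upper limit of the norm in \eqref{approx} is at most $(d+1)/m$. As $m$ is arbitrary, the claim follows.

\step{5/(c)} Let $p\in D_1$. By \eqref{approx}, the continuity of $c_{t_0}$ and the bound on the operator norms, we have $\|c_t(q)-T_tc_{t_0}(q)\|_t\to0$ as $(q,t)\to(p,t_0)$. By compactness, this norm is at most $1/2$ for all $q\in D_1$ once $t$ is close to $t_0$. For such $t$, taking convex hulls gives
\[
 K_t\subseteq T_tK_{t_0}+\tfrac12K_t.
\]
Iteration yields $K_t\subseteq2T_tK_{t_0}+2^{-j}K_t$ for all $j\in\NN$, and so $K_t\subseteq2T_tK_{t_0}$. Thus $T_t$ is onto. Both spaces have dimension $d$, so $T_t$ is invertible, and its inverse has norm at most $2$. Now \eqref{approx} implies that, in $G_{t_0}$,
\begin{equation}\label{conv}
 T_t^{-1}\varphi_t(v)\to\varphi_{t_0}(u)\qquad\text{as }(v,t)\to(u,t_0).
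\end{equation}

\step{6} For a $d$-tuple $E=(u_1,\ldots,u_d)$ of samples, let $W_E$ be the set of those $t\in\Theta$ for which $\varphi_t(u_1),\ldots,\varphi_t(u_d)$ is a basis of $G_t$. These sets cover $\Theta$, since each $\varphi_t$ is onto. For $t\in W_E$, let $\psi^E(x,t)\in\RR^d$ be the coordinate vector of $\varphi_t(x)$ in this basis.

Let $t_0\in W_E$ and $x_0\in X$. As $(x,t)\to(x_0,t_0)$, relation \eqref{conv} shows that $T_t^{-1}\varphi_t(u_j)\to\varphi_{t_0}(u_j)$ and $T_t^{-1}\varphi_t(x)\to\varphi_{t_0}(x_0)$. By Cramer's rule, $W_E$ is open and $\psi^E$ is continuous on $X\times W_E$. For another tuple $E'=(u_1',\ldots,u_d')$, the matrix of the change of basis has the columns $\psi^E_{u_j'}(t)$, so it is continuous on $W_E\cap W_{E'}$.

The spaces $G_t$ therefore form a vector bundle over $\Theta$, with these bases as local frames. By (F3), there are linear isomorphisms $\Lambda_t:G_t\to\RR^d$ whose matrices in each local frame are continuous in $t$. The function
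\[
 \psi(x,t):=\Lambda_t\varphi_t(x),\qquad x\in X,\ t\in\Theta,
\]
is continuous. By \eqref{kernel}, $M(u)$ is the only zero of $\psi_u$. By Step 2, $p\mapsto\psi_{\gamma(p)}(t)=\Lambda_tc_t(p)$ is injective for $t\in W$. This proves (i).

\step{7} For uniqueness, let $\chi$ be another nondegenerate $Z$-function with $\vartheta_\chi=M$, and fix $t_0$. The additive extension of $\chi(\cdot,t_0)$ to $\ZZ^{(X)}$ induces an additive map $G_{t_0}\to\RR^d$ that sends $\varphi_{t_0}(u)$ to $\chi_u(t_0)$. This map is injective by \eqref{kernel}. It is continuous at $0$, since it sends $U_\varepsilon$ to $\{\chi_{\gamma(p)}(t_0):p\in D_\varepsilon\}$. Hence it is a linear isomorphism.

Thus $\chi(x,t)=R(t)\psi(x,t)$ with invertible matrices $R(t)$. The equations $\chi_{u_j}(t)=R(t)\psi_{u_j}(t)$, $j=1,\ldots,d$, show that $R$ is continuous on each $W_E$.
\proofend

\medskip
In contrast with Theorems \ref{Thm_main} and \ref{Thm_Z}, symmetry cannot be omitted from Theorem \ref{Thm_d} when $d\geq2$. It cannot even be weakened to cyclicity.

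\begin{Ex}
Let $X=\Theta=\RR^2$. For $u=((a_1,b_1),\ldots,(a_k,b_k))$, put
\[
 \bar a:=\frac1k\sum_{i=1}^ka_i,\qquad
 \omega_i(u):=\exp\Big(\sum_{j<i}(a_j-\bar a)\Big),\qquad
 M(u):=\Big(\bar a,\ \frac{\sum_i\omega_i(u)b_i}{\sum_i\omega_i(u)}\Big).
\]
A cyclic shift multiplies the weights of all entries by a common factor, so $M$ is cyclic.

Either equality in (b) forces $M(u)$ and $M(v)$ to have the same first coordinate. The weights of $uv$ are then those of $u$ followed by those of $v$, and (b) follows. Property (d) holds with $\gamma(p):=t_0+p$, since $M_n$ is injective in its first variable.

For (c), let $v\in X^k$ be near $u$, and let $\delta$ be the first coordinate of $M(v^ny)-M(v)$. Then $n\delta$ stays bounded. In $v^ny$, the copies of the $i$th entry of $v$ have total weight
\[
 \omega_i(v)\,e^{-(i-1)\delta}\sum_{\ell=0}^{n-1}e^{-\ell k\delta}.
\]
The last sum does not depend on $i$ and tends to infinity, while the weight $e^{-nk\delta}$ of $y$ stays bounded. This gives (c). By cyclicity, both equalities in \eqref{AI} hold as well.

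However, the second coordinate of $M((0,1),(1,0),(-1,0))$ is $1/(2+e)$, and it becomes $1/(2+e^{-1})$ when the last two observations are exchanged. So $M$ is not symmetric. For $d>2$, one appends the sample means of the remaining coordinates.
\proofend
\end{Ex}

\end{document}
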